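\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Roman{ass}}

\newcommand{\R}{\mathbb R}
\newcommand{\Rinf}{\overline{\mathbb R}}
\newcommand{\Ly}{\mathcal L}
\newcommand{\D}{\operatorname{D}_{h_i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{K{\L}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}

\title[A short convergence proof for BIBPA]{A short proof of global convergence for the block inertial Bregman proximal algorithm}
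\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nonsmooth nonconvex optimization, inertial block methods, Bregman distance, Kurdyka--{\L}ojasiewicz inequality, finite length}
\subjclass[2020]{90C26, 49J52, 65K05}

\begin{document}

\begin{abstract}
Ahookhosh, Hien, Gillis and Patrinos showed that bounded sequences of their block inertial Bregman proximal algorithm (BIBPA) have finite length and converge to a stationary point when a Lyapunov function has the Kurdyka--{\L}ojasiewicz (\KL) property. We prove this theorem directly from the definitions, by bounding each step by one term of a telescoping series. The proof never differentiates the Lyapunov function, and it needs neither a uniformized \KL{} inequality nor an abstract convergence theorem. It also shows that the \KL{} property of the objective suffices and that second derivatives of the kernels are unnecessary.
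\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study the problem of minimizing $\Phi=f+\sum_i g_i$, where each $g_i$ is a possibly nonsmooth and nonconvex function of one block of variables, and $f$ is smooth in block $i$ relative to a kernel $h_i$. The \emph{block inertial Bregman proximal algorithm} (BIBPA) of Ahookhosh, Hien, Gillis and Patrinos \cite{AHGP} visits the blocks cyclically and takes a Bregman proximal gradient step with momentum in each. Their main result \cite[Theorem 3.11]{AHGP} says that bounded iterates have \emph{finite length} and converge to a stationary point, provided that a Lyapunov function $\Ly(\bm x,\bm y)$, equal to $\Phi(\bm x)$ plus Bregman terms, is a \emph{Kurdyka--{\L}ojasiewicz} (\KL) function.

Momentum destroys the monotonicity of $\Phi$ along the iterates. The usual remedy \cite{iPiano,iPALM,Ochs} is to carry out the whole \KL{} analysis of \cite{ABS,BST} on a Lyapunov function. For BIBPA this requires subgradients of $\Ly$, which involve second derivatives of the kernels and their dependence on the other blocks. After estimating these, the proof in \cite{AHGP} examines the set of cluster points and invokes \cite[Theorem 10]{Ochs}. That theorem rests in turn on the uniformized \KL{} inequality of \cite{BST} and on a recursion between successive step lengths.

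\subsection{Contribution}
We replace this chain by two observations.
\begin{enumerate}
\item (\emph{Only the diagonal of $\Ly$ matters}) We have $\Ly(\bm x,\bm y)\ge\Phi(\bm x)$, with equality when $\bm y=\bm x$. This alone passes the \KL{} property from $\Ly$ to $\Phi$. We therefore need only subgradients of $\Phi$, which the subproblems provide, and we may measure descent by a Euclidean energy $E_k$.
\item (\emph{The steps telescope}) The decrease $E_k-E_{k+1}$ controls the step, a subgradient of $\Phi$, and the gap between energy and objective. If the decrease is large, no \KL{} inequality is needed. If it is small, then so is the gap, and the \KL{} inequality of $\Phi$ applies. Both cases give the same telescoping bound \eqref{eq:tele}, with no recursion left to solve. This bound also keeps the iterates near a single cluster point.
\end{enumerate}
Arbitrary desingularizing functions, nonconvex $g_i$, nonseparable kernels and variable parameters are all allowed, as in \cite{AHGP}. One hypothesis has to be made explicit. The parameter inequalities in \cite{AHGP} are printed as non-strict, but the proof there needs them to hold with a margin $\varrho>0$. We use the same margin. In Section~\ref{sec:margin} we weaken it, and we show that the statement is false if it is dropped altogether.

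\subsection{Related works}
The later analysis of a related block Bregman method in \cite[Theorem 4.2]{BMME} also differentiates a Bregman Lyapunov function, and then appeals to the argument of \cite{ABS}. The framework of \cite{BOPR} lets the decreasing function differ from the \KL{} function, but requires the values of the latter to dominate the new energy; here they lie below it. For nonmonotone line searches, convergence under the \KL{} property of the objective alone is known; see, e.g., \cite{KLe}.

Several ingredients of our proof are borrowed. The energy $E_k$ is the customary one for inertial methods \cite{iPiano,iPALM}. Its decrease is a Euclidean variant of \cite[Lemma 3.4]{AHGP}, our treatment of function values at cluster points follows \cite{BST}, and working near one cluster point is the approach of \cite{ABS}. Separating large from small energy decreases, at the price of a square root, is a device used by Merlet and Pierre \cite{MP} for the backward Euler scheme. A two-case estimate of the same form as \eqref{eq:key} appears in the recent analysis \cite{Rand} of randomized block methods, where it is combined with uniformization and an arithmetic--geometric mean step. Finally, Lemma~\ref{lem:diag} is an elementary instance of transferring the \KL{} property to an inf-projection \cite{YLP}; see \cite{LP,WW} for other calculus rules. Our contribution is to combine these ideas so that one case distinction handles both the nonmonotonicity of $\Phi$ and the lag between steps and subgradients.

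\subsection{Organization}
Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:alg} contains the proof, followed by convergence rates and a discussion of the margin. Section~\ref{sec:app} treats the matrix factorization example of \cite{AHGP}, and Section~\ref{sec:final} concludes.

\section{Problem statement and block relative smoothness}\label{sec:problem}

Write $\bm x=(x_1,\dots,x_N)\in\R^n$ with $x_i\in\R^{n_i}$, and $\Rinf=\R\cup\{\infty\}$. The objective is
\begin{equation}\label{eq:P}
\Phi(\bm x)=f(\bm x)+\sum_{i=1}^N g_i(x_i).
\end{equation}

\begin{ass}[requirements on the data]\label{ass:data}
There is an open set $\Omega\subseteq\R^n$ such that, for $i=1,\dots,N$ and some $\sigma_i,L_i>0$:
\begin{enumerate}
\item $g_i:\R^{n_i}\to\Rinf$ is proper and lower semicontinuous (lsc);
\item $h_i:\R^n\to\Rinf$ is $\sigma_i$-strongly convex in block $i$, $\interior\dom h_i=\Omega$, and on $\Omega$ the function $h_i$ is continuous and is differentiable in block $i$;
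\item $f:\R^n\to\Rinf$ is lsc and of class $\mathcal C^1$ on $\Omega$, and $L_ih_i-f$ is convex in block $i$ on $\Omega$.
\end{enumerate}
\end{ass}

All of this is assumed in \cite[Theorem 3.11]{AHGP}. The problem there is posed over a set $\overline C$, which serves to locate the iterates and enters neither the subproblems nor the notion of stationarity; see Remark~\ref{rem:hyp}.

\subsection{Notation}
We write $\nabla_i$ for the gradient in block $i$. If $\varphi(\bm x)$ is finite, then $\bm v\in\widehat\partial\varphi(\bm x)$ means that
\[
\varphi(\bm z)\ge\varphi(\bm x)+\ip{\bm v}{\bm z-\bm x}+o(\|\bm z-\bm x\|)\qquad(\bm z\to\bm x).
\]
The \emph{limiting subdifferential} $\partial\varphi(\bm x)$ consists of the limits of vectors $\bm v^j\in\widehat\partial\varphi(\bm z^j)$ with $\bm z^j\to\bm x$ and $\varphi(\bm z^j)\to\varphi(\bm x)$. The point $\bm x$ is \emph{stationary} if $0\in\partial\varphi(\bm x)$. We set $\dist(0,\emptyset)=\infty$.

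\subsection{Block relative smoothness}
For points $\bm x,\bm y$ that agree outside block $i$, the \emph{Bregman distance} is
\[
\D(\bm y,\bm x)=h_i(\bm y)-h_i(\bm x)-\ip{\nabla_ih_i(\bm x)}{y_i-x_i}\in[0,\infty]
\]
if $\bm x\in\Omega$, and $\infty$ otherwise. When both points lie in $\Omega$, the gradient inequalities for $h_i$ and $L_ih_i-f$ in block $i$ read
\begin{align}
\D(\bm y,\bm x)&\ge\tfrac{\sigma_i}{2}\|y_i-x_i\|^2,\label{eq:strong}\\
f(\bm y)&\le f(\bm x)+\ip{\nabla_if(\bm x)}{y_i-x_i}+L_i\D(\bm y,\bm x).\label{eq:smooth}
\end{align}

\section{Analysis of the block inertial Bregman proximal algorithm}\label{sec:alg}

Denote the steps and the intermediate points of a sweep by
\[
\bm s^k=\bm x^k-\bm x^{k-1},\qquad
\bm x^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_N^k),
\]
and let $\bm x^{k,i}(z)$ be $\bm x^{k,i-1}$ with block $i$ replaced by $z$. Starting from $\bm x^{-1},\bm x^0\in\Omega$, with step sizes $\gamma_i^k>0$ and inertial parameters $\alpha_i^k\in\R$, BIBPA chooses for $k\ge0$ and $i=1,\dots,N$ in turn
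\begin{equation}\label{eq:alg}
\begin{gathered}
x_i^{k+1}\in\operatorname*{argmin}_{z\in\R^{n_i}}\ \{g_i(z)+m_i^k(z)\},\\
m_i^k(z)=\Big\langle\nabla_if(\bm x^{k,i-1})-\tfrac{\alpha_i^k}{\gamma_i^k}s_i^k,\ z-x_i^k\Big\rangle
+\tfrac1{\gamma_i^k}\D(\bm x^{k,i}(z),\bm x^{k,i-1}).
\end{gathered}
\end{equation}
As usual, minimizers have finite value. We fix a sequence generated in this way and abbreviate
\[
\lambda_i^k=\frac1{\gamma_i^k}-L_i,\qquad \beta_i^k=\frac{|\alpha_i^k|}{\sigma_i\gamma_i^k}.
\]

\begin{ass}[requirements on the parameters and iterates]\label{ass:run}\leavevmode
\begin{enumerate}
\item There are constants $\gamma_i>0$, $\delta_i\ge0$ and $\varrho>0$ such that, for all $i$ and $k$,
\begin{equation}\label{eq:param}
\gamma_i^k\ge\gamma_i,\qquad
a_i^k:=\lambda_i^k-\beta_i^k-\delta_i\ge\varrho,\qquad
b_i^k:=\delta_i-\beta_i^k\ge\varrho.
\end{equation}
\item The points $\bm x^{k,i}$ lie in a compact set $K\subset\Omega$, on which $\nabla f$ and all $\nabla_ih_i$ are Lipschitz with some constant $M$.
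\end{enumerate}
\end{ass}

\begin{rem}[comparison with the original hypotheses]\label{rem:hyp}
The numbers $a_i^k,b_i^k$ are the $a_i,b_i$ of \cite[Proposition 3.5]{AHGP}. The proof of \cite[Theorem 3.11]{AHGP} calls their minimum $\varrho$ and uses $\varrho/2N$ as the descent constant in \cite[Assumption H]{Ochs}, where it must be bounded away from zero. This is (1).

For (2), the iterates in \cite{AHGP} form a bounded subset of $\Omega$, and the gradients are Lipschitz on bounded sets. Hence $\nabla_1h_1$ is bounded along the points $\bm x^{k,i}$. Since $\|\nabla_1h_1\|$ is assumed there to blow up at the boundary of $\dom h_1$, the closure $K$ of these points lies in $\Omega$. If the Lipschitz hypothesis is read as merely local on $\Omega$, then (2) follows instead from the assumptions $\bm x^{k,i}\in C$ and $\overline C\subseteq\Omega$ of \cite{AHGP}.
\end{rem}

We measure descent by the \emph{energy}
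\begin{equation}\label{eq:energy}
E_k=\Phi(\bm x^k)+\sum_{i=1}^N\tfrac{\sigma_i\delta_i}{2}\|s_i^k\|^2,\qquad k\ge1.
\end{equation}
Its decrease bounds every error that we shall meet.

\begin{prop}[one bound for three errors]\label{prop:errors}
Under Assumptions~\ref{ass:data} and~\ref{ass:run}, the sequence $(E_k)$ is nonincreasing. Moreover, there are $c>0$ and $\bm v^{k+1}\in\widehat\partial\Phi(\bm x^{k+1})$ such that, for all $k\ge1$, the number $e_k:=\sqrt{c\,(E_k-E_{k+1})}$ satisfies
\begin{equation}\label{eq:errors}
\|\bm s^{k+1}\|\le e_k,\qquad \|\bm v^{k+1}\|\le e_k,\qquad 0\le E_k-\Phi(\bm x^{k+1})\le e_k^2.
\end{equation}
\end{prop}

\begin{proof}
Put $u_i=\|s_i^{k+1}\|$ and $w_i=\|s_i^k\|$. Comparing with $z=x_i^k$ in \eqref{eq:alg} gives $g_i(x_i^{k+1})+m_i^k(x_i^{k+1})\le g_i(x_i^k)$. Add \eqref{eq:smooth}, and then use \eqref{eq:strong} and $\lambda_i^k\ge0$:
\[
\Phi(\bm x^{k,i-1})-\Phi(\bm x^{k,i})
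\ge\lambda_i^k\D(\bm x^{k,i},\bm x^{k,i-1})-\tfrac{\alpha_i^k}{\gamma_i^k}\ip{s_i^k}{s_i^{k+1}}
\ge\tfrac{\sigma_i}2\big(\lambda_i^ku_i^2-2\beta_i^ku_iw_i\big).
\]
Summing over $i$, and using $2u_iw_i\le u_i^2+w_i^2$ with \eqref{eq:param}, we get
\begin{equation}\label{eq:drop}
E_k-E_{k+1}\ge\sum_{i=1}^N\tfrac{\sigma_i}2\big[(\lambda_i^k-\delta_i)u_i^2-2\beta_i^ku_iw_i+\delta_iw_i^2\big]
\ge\sum_{i=1}^N\tfrac{\sigma_i\varrho}2(u_i^2+w_i^2).
\end{equation}

Next, summing the minimality conditions \eqref{eq:alg} over $i$ shows that, for $\bm z$ near $\bm x^{k+1}$,
\[
\Phi(\bm z)-\Phi(\bm x^{k+1})\ge f(\bm z)-f(\bm x^{k+1})-\sum_{i=1}^N\big(m_i^k(z_i)-m_i^k(x_i^{k+1})\big).
\]
The right side vanishes and is differentiable at $\bm z=\bm x^{k+1}$, so its gradient $\bm v^{k+1}$ there belongs to $\widehat\partial\Phi(\bm x^{k+1})$. Its blocks are
\[
v_i^{k+1}=\nabla_if(\bm x^{k+1})-\nabla_if(\bm x^{k,i-1})
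-\tfrac1{\gamma_i^k}\big(\nabla_ih_i(\bm x^{k,i})-\nabla_ih_i(\bm x^{k,i-1})\big)+\tfrac{\alpha_i^k}{\gamma_i^k}s_i^k,
\]
whence $\|v_i^{k+1}\|\le M(1+1/\gamma_i)\|\bm s^{k+1}\|+\sigma_i\delta_iw_i$. Finally,
\[
E_k-\Phi(\bm x^{k+1})=(E_k-E_{k+1})+\sum_{i=1}^N\tfrac{\sigma_i\delta_i}2u_i^2\ge0.
\]
By \eqref{eq:drop}, this quantity, $\|\bm s^{k+1}\|^2$ and $\|\bm v^{k+1}\|^2$ are each at most a constant multiple of $E_k-E_{k+1}$.
\end{proof}

We next identify the limit of the energy.

\begin{lem}[cluster points]\label{lem:cluster}
Under Assumptions~\ref{ass:data} and~\ref{ass:run}, we have $e_k\to0$, and every cluster point $\bm x^\star$ of $(\bm x^k)$ satisfies $E_k\downarrow\Phi(\bm x^\star)$ and $0\in\partial\Phi(\bm x^\star)$.
\end{lem}

\begin{proof}
The lsc function $\Phi$ is bounded below on $K$, so $(E_k)$ has a finite limit and $e_k\to0$. Take a subsequence along which $\bm x^k\to\bm x^\star$. Along it, $\bm x^{k,i-1}$, $\bm x^{k,i}$ and $\bm x^{k,i}(x_i^\star)$ all tend to $\bm x^\star\in\Omega$, because $\bm s^{k+1}\to0$. Since $h_i$ is continuous at $\bm x^\star$ and the coefficients in $m_i^k$ are bounded, \eqref{eq:alg} gives
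\[
g_i(x_i^{k+1})\le g_i(x_i^\star)+m_i^k(x_i^\star)-m_i^k(x_i^{k+1})=g_i(x_i^\star)+o(1).
\]
With lower semicontinuity, this yields $\Phi(\bm x^{k+1})\to\Phi(\bm x^\star)$ along the subsequence. The third bound in \eqref{eq:errors} now gives $\lim E_k=\Phi(\bm x^\star)$, and the second gives $0\in\partial\Phi(\bm x^\star)$.
\end{proof}

\subsection{Global convergence under the \KL{} property}

\begin{defin}[\KL{} property]\label{def:KL}
A function $\varphi$ has the \emph{\KL{} property} at $\bm x^\star$ if there are $\varepsilon,\eta>0$ and a continuous concave \emph{desingularizing function} $\psi:[0,\eta)\to[0,\infty)$, with $\psi(0)=0$ and with a continuous derivative $\psi'>0$ on $(0,\eta)$, such that
\begin{equation}\label{eq:KL}
\psi'\big(\varphi(\bm x)-\varphi(\bm x^\star)\big)\,\dist(0,\partial\varphi(\bm x))\ge1
\end{equation}
whenever $\|\bm x-\bm x^\star\|<\varepsilon$ and $0<\varphi(\bm x)-\varphi(\bm x^\star)<\eta$. It is a \emph{\KL{} function} if it has this property wherever $\partial\varphi$ is nonempty.
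\end{defin}

The hypothesis in \cite{AHGP} concerns the \emph{Lyapunov function}
\[
\Ly(\bm x,\bm y)=\Phi(\bm x)+\sum_{i=1}^N\delta_i\D\big((x_1,\dots,x_i,y_{i+1},\dots,y_N),(x_1,\dots,x_{i-1},y_i,\dots,y_N)\big),
\]
where terms with $\delta_i=0$ are omitted. It enters our proof only through the following lemma, which holds for arbitrary weights $\delta_i\ge0$.

\begin{lem}[restriction to the diagonal]\label{lem:diag}
Let Assumption~\ref{ass:data} hold and let $\bm x^\star\in\Omega$ be stationary for $\Phi$. Then $(\bm x^\star,\bm x^\star)$ is stationary for $\Ly$. If $\Ly$ has the \KL{} property there, then $\Phi$ has it at $\bm x^\star$, with the same $\psi$.
\end{lem}

\begin{proof}
We have $\Ly(\bm z,\bm y)\ge\Phi(\bm z)$, with equality when $\bm y=\bm z\in\Omega$. So for $\bm x\in\Omega$, the inclusion $\bm v\in\widehat\partial\Phi(\bm x)$ implies $(\bm v,0)\in\widehat\partial\Ly(\bm x,\bm x)$ by definition. Taking limits along the diagonal gives $\partial\Phi(\bm x)\times\{0\}\subseteq\partial\Ly(\bm x,\bm x)$. This proves the first claim and shows that $\dist(0,\partial\Phi(\bm x))\ge\dist(0,\partial\Ly(\bm x,\bm x))$. Hence \eqref{eq:KL} for $\Ly$ at $(\bm x,\bm x)$ implies \eqref{eq:KL} for $\Phi$ at $\bm x$.
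\end{proof}

We can now prove the theorem of \cite{AHGP}.

\begin{thm}[global convergence]\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:run} hold, and suppose that $\Ly$ or $\Phi$ is a \KL{} function. Then
\begin{enumerate}
\item $\sum_{k=1}^\infty\|x_i^{k+1}-x_i^k\|<\infty$ for $i=1,\dots,N$;
\item $(\bm x^k)$ has a limit $\bm x^\star$, and $0\in\partial\Phi(\bm x^\star)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\bm x^\star\in K$ be a cluster point. By Lemmas~\ref{lem:cluster} and~\ref{lem:diag}, it is stationary and $\Phi$ has the \KL{} property there, with data $\varepsilon,\eta,\psi$. Set
\[
r_k=\tfrac12\big(E_k-\Phi(\bm x^\star)\big)\downarrow0,\qquad \chi(t)=\psi(t)+2\sqrt t,
\]
so that $e_k^2=2c(r_k-r_{k+1})$. We consider only indices $k$ beyond which $e_k<\varepsilon/2$ and $2r_k<\eta$.

Suppose that $\|\bm x^k-\bm x^\star\|<\varepsilon/2$ and $r_k>0$. We claim that
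\begin{equation}\label{eq:key}
e_k\,\chi'(r_k)=e_k\,\psi'(r_k)+\frac{e_k}{\sqrt{r_k}}\ge1.
\end{equation}
If $e_k^2\ge r_k$, the second term is at least $1$. If $e_k^2<r_k$, then \eqref{eq:errors} gives
\[
\|\bm x^{k+1}-\bm x^\star\|<\varepsilon,\qquad r_k<\Phi(\bm x^{k+1})-\Phi(\bm x^\star)\le2r_k<\eta.
\]
Thus \eqref{eq:KL} applies at $\bm x^{k+1}$. Since $\|\bm v^{k+1}\|\le e_k$ and $\psi'$ is nonincreasing, the first term is at least $1$. This proves the claim.

Multiplying \eqref{eq:key} by $e_k$ gives $e_k\le2c\,\chi'(r_k)(r_k-r_{k+1})$. By concavity of $\chi$,
\begin{equation}\label{eq:tele}
\|\bm x^{k+1}-\bm x^k\|\le e_k\le2c\,\big(\chi(r_k)-\chi(r_{k+1})\big).
\end{equation}
This also holds if $r_k=0$, since then $r_{k+1}=e_k=0$.

Now let $P_k=\|\bm x^k-\bm x^\star\|+2c\,\chi(r_k)$. Whenever $P_k<\varepsilon/2$, inequality \eqref{eq:tele} holds and yields $P_{k+1}\le P_k$. As $\liminf P_k=0$, this happens at some index, and hence at all later ones. Summing \eqref{eq:tele} proves (1). In particular, $(\bm x^k)$ converges to its cluster point $\bm x^\star$, which proves (2).
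\end{proof}

\subsection{Rates under a {\L}ojasiewicz exponent}
The rates familiar from \cite{AB} and \cite[Theorem 3.13]{AHGP} can be read off from \eqref{eq:key} and \eqref{eq:tele}. We do not treat the separate assertion of finite termination made in \cite{AHGP} for exponent zero.

\begin{cor}[convergence rate]\label{cor:rate}
In Theorem~\ref{thm:main}, suppose that $\psi(t)=\frac{\kappa}{1-\theta}t^{1-\theta}$, with $\theta\in(0,1)$, desingularizes $\Ly$ at $(\bm x^\star,\bm x^\star)$ or $\Phi$ at $\bm x^\star$. Put $\mathcal S_k=\Ly(\bm x^k,\bm x^{k-1})-\Phi(\bm x^\star)$.
\begin{enumerate}
\item If $\theta\le\frac12$, then $\|\bm x^k-\bm x^\star\|$ and $|\mathcal S_k|$ are $O(\tau^k)$ for some $\tau\in(0,1)$.
\item If $\theta>\frac12$, then $\|\bm x^k-\bm x^\star\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$ and $|\mathcal S_k|=O\big(k^{-\frac1{2\theta-1}}\big)$.
\end{enumerate}
\end{cor}

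\begin{proof}
If some $r_k$ vanishes, the sequence is eventually constant. Otherwise let $\vartheta=\max\{\theta,\frac12\}$. By \eqref{eq:tele}, $\|\bm x^k-\bm x^\star\|\le2c\,\chi(r_k)=O(r_k^{1-\vartheta})$ for large $k$. Block convexity and the Lipschitz bound give $\D(\bm x^{k,i},\bm x^{k,i-1})\le Me_k^2$. Since $e_k^2\le2cr_k$, it follows from \eqref{eq:errors} that $|\mathcal S_{k+1}|=O(r_k)$.

By \eqref{eq:key}, there is $\mu>0$ with $r_k-r_{k+1}\ge\mu r_k^{2\vartheta}$ for large $k$. For $\vartheta=\frac12$ this is geometric decay. For $\theta>\frac12$, convexity of $t\mapsto t^{1-2\theta}$ gives
\[
r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)\mu,
\]
so $r_k=O(k^{-1/(2\theta-1)})$.
\end{proof}

\subsection{The margin in the parameter conditions}\label{sec:margin}
The conditions printed in \cite[(3.9)]{AHGP} allow $a_i^k=b_i^k=0$. The conclusion can then fail.

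\begin{ex}[failure without a margin]
Take $N=n=1$, $C=\Omega=\R$, $f(x)=h_1(x)=x^2/2$, and let $g_1$ be the indicator function of $\{-1,1\}$. With $\sigma_1=L_1=\gamma_1^k=1$ and $\alpha_1^k=\delta_1=0$, all the printed conditions hold. The function $\Ly$ is constant on its domain, so it is a \KL{} function. But $m_1^k(z)=(z^2-(x^k)^2)/2$, so both $1$ and $-1$ solve every subproblem. Thus BIBPA may generate $x^k=(-1)^k$.
\end{ex}

On the other hand, it is enough to have a margin in the sum $a_i^k+b_i^k=\lambda_i^k-2\beta_i^k$. This only asks the step sizes to stay away from their upper bound $(\sigma_i-2|\alpha_i^k|)/(\sigma_iL_i)$.

\begin{rem}[a weaker margin]
Theorem~\ref{thm:main} remains true if the last two conditions in \eqref{eq:param} are relaxed to $a_i^k,b_i^k\ge0$ and $a_i^k+b_i^k\ge\varrho$. The margin was used only to make the bracket in \eqref{eq:drop} a uniformly positive definite form in $(u_i,w_i)$. We can restore this by replacing $\delta_i$ with a weight $\delta_i'>0$ in \eqref{eq:energy}, leaving $\Ly$ unchanged. If $\delta_i=0$, then $\beta_i^k=0$ and $\delta_i'=\varrho/2$ works. Otherwise take $\delta_i'=\delta_i-t$ with $t=\frac12\min\{\delta_i,\varrho\}$. The form then has trace $\lambda_i^k\in(0,1/\gamma_i]$ and determinant
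\[
a_i^k(\delta_i-t)+b_i^k(\beta_i^k+t)-t^2\ge t\varrho-t^2\ge t^2,
\]
so its least eigenvalue is at least $\gamma_it^2$.
\end{rem}

\section{Application to symmetric nonnegative matrix tri-factorization}\label{sec:app}

The motivating problem of \cite{AHGP} has $f(U,V)=\frac12\|X-UVU^T\|_F^2$, with $g_1$ and $g_2$ the indicator functions of $U\ge0$ and $V\ge0$. By \cite[Proposition 2.4]{AHGP}, the convexity requirement on $L_ih_i-f$ holds with $(L_1,L_2)=(6,1)$ for the kernels
\begin{align*}
h_1(U,V)&=\tfrac14\|V\|_F^2\|U\|_F^4+\tfrac12\big(\|X\|_F\|V\|_F+\sigma_1\big)\|U\|_F^2,\\
h_2(U,V)&=\tfrac12\big(\|U\|_F^4+\sigma_2\big)\|V\|_F^2.
\end{align*}
Each $h_i$ is continuous and $\sigma_i$-strongly convex in its own block, and $\nabla f$, $\nabla_Uh_1$ and $\nabla_Vh_2$ are Lipschitz on bounded sets. The objective is semialgebraic, hence a \KL{} function \cite{BDLS}. By Theorem~\ref{thm:main}, every bounded BIBPA sequence with parameters satisfying \eqref{eq:param} has finite length and converges to a stationary point. The kernel $h_1$ is in general not differentiable in $V$ at $V=0$. This causes no difficulty, since we differentiate each kernel only in its own block.

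\section{Final remarks}\label{sec:final}

In \cite{AHGP}, one function both decreases along the iterates and satisfies the \KL{} inequality. We gave the first role to $E_k$ and the second to $\Phi$, and paid for the discrepancy by adding $2\sqrt t$ to the desingularizing function. The proof of Theorem~\ref{thm:main} uses the algorithm only through the three bounds \eqref{eq:errors} and Lemma~\ref{lem:cluster}, so it applies to any other method for which these are available.

\begin{thebibliography}{99}

\bibitem{AHGP}
M.~Ahookhosh, L.~T.~K. Hien, N.~Gillis, and P.~Patrinos.
A block inertial Bregman proximal algorithm for nonsmooth nonconvex problems with application to symmetric nonnegative matrix tri-factorization.
arXiv:2003.03963, 2020. Statement numbers refer to the arXiv version.

\bibitem{AB}
H.~Attouch and J.~Bolte.
On the convergence of the proximal algorithm for nonsmooth functions involving analytic features.
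\emph{Math. Program.}, 116:5--16, 2009.

\bibitem{ABS}
H.~Attouch, J.~Bolte, and B.~F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods.
\emph{Math. Program.}, 137:91--129, 2013.

\bibitem{BDLS}
J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota.
Clarke subgradients of stratifiable functions.
\emph{SIAM J. Optim.}, 18:556--572, 2007.

\bibitem{BST}
J.~Bolte, S.~Sabach, and M.~Teboulle.
Proximal alternating linearized minimization for nonconvex and nonsmooth problems.
\emph{Math. Program.}, 146:459--494, 2014.

\bibitem{BOPR}
S.~Bonettini, P.~Ochs, M.~Prato, and S.~Rebegoldi.
An abstract convergence framework with application to inertial inexact forward--backward methods.
arXiv:2302.07545, 2023.

\bibitem{BMME}
L.~T.~K. Hien, D.~N. Phan, N.~Gillis, M.~Ahookhosh, and P.~Patrinos.
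Block Bregman majorization minimization with extrapolation.
arXiv:2107.04395, 2021.

\bibitem{KLe}
C.~Kanzow and L.~Lehmann.
Convergence of nonmonotone proximal gradient methods under the Kurdyka--{\L}ojasiewicz property without a global Lipschitz assumption.
arXiv:2411.12376, 2024.

\bibitem{LP}
G.~Li and T.~K. Pong.
Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods.
\emph{Found. Comput. Math.}, 18:1199--1232, 2018.

\bibitem{MP}
B.~Merlet and M.~Pierre.
Convergence to equilibrium for the backward Euler scheme and applications.
\emph{Commun. Pure Appl. Anal.}, 9:685--702, 2010.

\bibitem{Ochs}
P.~Ochs.
Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano.
\emph{SIAM J. Optim.}, 29:541--570, 2019. arXiv:1602.07283.

\bibitem{iPiano}
P.~Ochs, Y.~Chen, T.~Brox, and T.~Pock.
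iPiano: inertial proximal algorithm for nonconvex optimization.
\emph{SIAM J. Imaging Sci.}, 7:1388--1419, 2014.

\bibitem{iPALM}
T.~Pock and S.~Sabach.
Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems.
\emph{SIAM J. Imaging Sci.}, 9:1756--1787, 2016.

\bibitem{Rand}
\emph{Randomized block and parallel proximal linearization without mandatory sweeps}.
Preprint, arXiv:2612.27491, 2026.

\bibitem{WW}
X.~Wang and Z.~Wang.
Calculus rules of the generalized concave Kurdyka--{\L}ojasiewicz property.
arXiv:2110.03795, 2021.

\bibitem{YLP}
P.~Yu, G.~Li, and T.~K. Pong.
Kurdyka--{\L}ojasiewicz exponent via inf-projection.
arXiv:1902.03635, 2019.

\end{thebibliography}

\end{document}
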